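# Clique Relaxations in Graphs of Bounded Complement Degree: A Sharp Approximation Threshold for Maximum $k$-plex with Large $k$, via Unique Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a graph has a $k$-plex of a given size is NP-complete for every fixed $k$. This paper strengthens that theorem to an inapproximability result for graphs in which every vertex has at most $\Delta$ non-neighbors. Put $\ell=\ln(\Delta/k)$ and let $\Delta/k\to\infty$. When $\ell=o(k)$, the best ratio attainable in randomized polynomial time is
$$(1+o(1))\,\frac{\Delta}{2e\,k\,\ell},$$
unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bound uses the Unique Games Conjecture, a proof of which appeared in a 2026 preprint; without it, we lose a factor of two. The reduction is deterministic when $\Delta=o(k^{4/3})$. For every $k\ge1$ and all sufficiently large $\Delta/k$, we obtain $\Omega(\Delta/((k+\ell)\ell))$ hardness under randomized reductions, with no conjecture. For fixed $k$ and $\Delta$, this is optimal up to a factor $O(\log\ell)$.

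*keywords:* maximum $k$-plex problem; clique relaxations; hardness of approximation; semidefinite programming

## 1 Introduction

Seidman and Foster [1978] proposed the $k$-plex as a model of a cohesive subgroup in a social network. It relaxes the clique by allowing each member up to $k-1$ strangers inside the group. Balasundaram et al. [2006] studied the problem of finding a largest $k$-plex and proved that its decision version is NP-complete for every fixed $k$. Their experiments also showed that very dense instances can be much harder for $k=2$ than for $k=1$. A natural measure of such density is the largest number $\Delta$ of non-neighbors of a vertex. This paper asks how well the problem can be approximated in terms of $k$ and $\Delta$. Throughout, we write
$$D=\Delta/k,\qquad \ell=\ln D .$$

The best inapproximability bounds we know of are inherited from the maximum clique problem. A $k$-plex contains a clique on at least a $1/k$ fraction of its vertices. Hence the $n^{1-\varepsilon}$ hardness of Zuckerman [2007] carries over to every fixed $k$ on unrestricted graphs. For cliques in graphs with at most $d$ non-neighbors per vertex, Austrin et al. [2011] proved $\Omega(d/\log^2d)$ hardness under the Unique Games Conjecture and randomized reductions, and Bhangale and Khot [2022] removed the conjecture. Replacing each vertex by $k$ pairwise nonadjacent twins turns this into $\Omega(D/\ell^2)$ hardness for $k$-plexes.

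On the algorithmic side, the partition theorem of Lovász [1966] gives the ratio $\lfloor D\rfloor+1$. The clique algorithms of Halperin [2002] and Bansal et al. [2015] can also be used, at the cost of an additional factor $k$.

We improve the lower bound to $\Omega(\Delta/((k+\ell)\ell))$, a gain of order $\min\{k,\ell\}$. We also give a polynomial-time algorithm with ratio $(1+o(1))D/(2e\ell)$ as $D\to\infty$. The two bounds have the same order when $k\ge\ell$. Under the Unique Games Conjecture, they have the same leading constant when $\ell=o(k)$. For fixed $d$, the clique problem admits the ratio $d(\log\log d)^{O(1)}/\log^2d$ [Bansal et al., 2015]. Thus, for large $k$ and $D$, approximating $k$-plexes is strictly harder than approximating cliques with $d=D$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The closest earlier work is that of Austrin et al. [2011], and we follow their plan of building a weighted graph and then sampling its edges. The gadget is taken from Dinur et al. [2009], and the decoding argument from Khot et al. [2007]. The algorithm builds on the Gaussian threshold rounding of Karger et al. [1998] and Halperin [2002]. Our contribution is to treat sets of induced degree below $k$ on both sides, with no loss in the leading constant when $\ell=o(k)$.

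**Organization.** Section 2 fixes notation and states the results we use. Section 3 proves the hardness theorem. Section 4 presents a semidefinite formulation, its rounding, and the resulting threshold. Section 5 lists what remains open.

## 2 Definitions, Notations, and Background

All graphs are simple and undirected. For a graph $H=(V,E)$, let $N(i)$ be the neighborhood of a vertex $i$, and let $E(S)$ be the set of edges inside $S\subseteq V$. We write $[L]=\{1,\dots,L\}$, and $\bar f$ for the average of a function $f$ on a finite set.

**Definition 1** *A set $S$ of vertices is a $k$-plex if each of its members has at least $|S|-k$ neighbors in $S$. It is a co-$k$-plex if each member has at most $k-1$ neighbors in $S$.*

The largest sizes of these sets are denoted by $\omega_k$ and $\alpha_k$. Thus $\omega_1=\omega$ is the clique number, and $\omega_k(G)=\alpha_k(\bar G)$. Every subset of a co-$k$-plex is a co-$k$-plex. Let $\mathcal G_\Delta$ be the class of graphs whose complement has maximum degree at most $\Delta$. The proofs work with the complement $H=\bar G$.

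A *unique game* has vertex sets $U$ and $W$, a label set $[L]$, and a multiset of constraints $(u,w,\pi)$, where $u\in U$, $w\in W$ and $\pi$ is a permutation of $[L]$. A labeling $\lambda$ satisfies such a constraint if $\lambda(u)=\pi(\lambda(w))$. The game is *left-regular* if all vertices of $U$ lie in equally many constraints.

**Definition 2** *$\mathrm{UG}(\sigma)$ is the following statement. For every $\eta>0$ there is an $L$ such that, for left-regular unique games with label set $[L]$, it is NP-hard to distinguish between two cases:*

- *Yes: some labeling satisfies all the constraints at each vertex of a set $U'\subseteq U$ with $|U'|\ge(\sigma-\eta)|U|$.*
- *No: every labeling satisfies at most an $\eta$ fraction of the constraints.*

**Theorem 1 (Bhangale and Khot, 2022; Khot and Regev, 2008)** *$\mathrm{UG}(1/2)$ holds. The Unique Games Conjecture of Khot [2002] implies $\mathrm{UG}(1)$.*

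A proof of the Unique Games Conjecture is given in the preprint [OpenAI, 2026]. We keep $\sigma$ as a parameter, so that it is clear which conclusions depend on it.

For $f:[q]^L\to[0,1]$, let $\mathrm{Inf}_j^{\le m}(f)$ be the degree-$m$ influence of coordinate $j$. This is the squared norm of the part of the Fourier expansion of $f$ that has degree at most $m$ and involves $j$. Each influence is a convex function of $f$ with values in $[0,1]$, and the influences sum to at most $m$. Put
$$Q(f)=\mathbb E\,[f(x)f(y)],$$
where $(x,y)$ is uniform among the pairs with $x_j\ne y_j$ for all $j$.

**Theorem 2 (Dinur et al., 2009; Borell, 1982)** *Let $q\ge3$ and $a=2+2/(q-2)$. For every $\xi>0$ there are $\tau>0$ and $m$, independent of $L$, such that each $f:[q]^L\to[0,1]$ with $\max_j\mathrm{Inf}^{\le m}_j(f)<\tau$ satisfies $Q(f)\ge\bar f^{\,a}-\xi$.*

This combines two published statements. The random walk on the complete graph of order $q$ has nontrivial eigenvalues of absolute value $\rho=1/(q-1)$. By Theorem 3.1 of Dinur et al. [2009], $Q(f)+\xi$ is at least the probability that two $\rho$-correlated standard Gaussians fall into opposite half-lines, each of measure $\bar f$. By Borell's reverse hypercontractive inequality, that probability is at least $\bar f^{\,2/(1-\rho)}=\bar f^{\,a}$.

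## 3 Computational Complexity

This section proves the main result.

**Theorem 3** *Let $\sigma\in\{1/2,1\}$ and suppose that $\mathrm{UG}(\sigma)$ holds. For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Fix integers $k\ge1$ and $\Delta\ge Ck$, and put*
$$R=(1-\varepsilon)\,\frac{\sigma\,\Delta}{2e\,\ell\,\big(\sqrt k+\sqrt{2\ell}\big)^2}.$$
*Given $G\in\mathcal G_\Delta$ and an integer $c$, it is NP-hard under randomized reductions to distinguish $\omega(G)\ge c$ from $\omega_k(G)<c/R$. If also $\Delta\le k^{4/3}/C$, this is NP-hard under deterministic reductions.*

We first construct a weighted graph in which, in the No case, every large set spans many edges.

**Lemma 1** *Suppose that $\mathrm{UG}(\sigma)$ holds. Fix $q\ge3$ and $\zeta\in(0,1/2)$, and let $a=2+2/(q-2)$. There is a polynomial-time reduction from an NP-hard problem to symmetric $n\times n$ matrices $A$ of nonnegative integers with the following properties. The diagonal is zero, all rows have the same sum $b$, and all entries are at most $\zeta b$. The number $b$ is positive, even and polynomially bounded. Moreover:*

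1. *In the Yes case, $A$ vanishes on $I\times I$ for some set $I$ with $|I|\ge(\sigma-\zeta)n/q$.*
2. *In the No case, $f^{\top}Af\ge nb\,(\bar f^{\,a}-\zeta)$ for every $f\in[0,1]^n$.*

PROOF. Let $\xi=\zeta/4$, take $\tau$ and $m$ from Theorem 2, and choose $\eta<\min\{\zeta,\xi\tau^2/(4m)\}$. Start from a game given by $\mathrm{UG}(\sigma)$. Order the constraints at each $w\in W$ cyclically, and let $B$ be the total number of constraints times $\lceil1/\xi\rceil$.

We define a matrix $A_0$ indexed by $U\times[q]^L$. Consider every choice of a constraint $(u,w,\pi)$, a shift $s\in\{-B,\dots,B\}$, and points $x,y\in[q]^L$ that differ in all coordinates. Let $(u',w,\pi')$ be the constraint $s$ places further in the cyclic order at $w$. Add one to the entry in position
$$\big((u,\,x\circ\pi^{-1}),\ (u',\,y\circ\pi'^{-1})\big).$$
Reversing the shift and exchanging $x$ with $y$ shows that $A_0$ is symmetric. By left-regularity, its rows have a common sum $b_0$. Let $n_0$ be its order.

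In the Yes case, let $I_0=\{(u,x):u\in U',\ x_{\lambda(u)}=1\}$, so that $|I_0|\ge(\sigma-\eta)n_0/q$. If both indices of the displayed position were in $I_0$, we would have $x_{\lambda(w)}=y_{\lambda(w)}=1$, which is excluded. Hence $A_0$ vanishes on $I_0\times I_0$.

In the No case, take $g:U\times[q]^L\to[0,1]$ and write $g_u=g(u,\cdot)$. Define
$$g_w(x)=\mathbb E\,[g_u(x\circ\pi^{-1})],$$
where the average is over the constraints $(u,w,\pi)$ at $w$. Draw $w$ as the endpoint of a uniformly random constraint. Left-regularity gives $\mathbb E_w\,\bar g_w=\bar g$. A uniformly random shift produces a constraint within total variation distance $\xi$ of a uniform constraint at $w$. Therefore
$$\frac{g^{\top}A_0g}{n_0b_0}\ge\mathbb E_w\,Q(g_w)-\xi .$$

Call $w$ *bad* if $\mathrm{Inf}_j^{\le m}(g_w)\ge\tau$ for some $j$, and give it such a label $j$. By convexity, at least a $\tau/2$ fraction of the constraints at a bad $w$ have $\mathrm{Inf}^{\le m}_{\pi(j)}(g_u)\ge\tau/2$. Each $g_u$ has at most $2m/\tau$ coordinates of influence at least $\tau/2$. Label $u$ by a random one of these, if there is any. If $w$ were bad with probability at least $\xi$, the expected fraction of satisfied constraints would be at least $\xi\tau^2/(4m)>\eta$, a contradiction.

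So $w$ is bad with probability less than $\xi$. Apply Theorem 2 to the other vertices, and use $Q(g_w)\ge0\ge\bar g_w^{\,a}-1$ for the bad ones. Jensen's inequality then gives
$$\frac{g^{\top}A_0g}{n_0b_0}\ge\mathbb E_w\,\bar g_w^{\,a}-3\xi\ge\bar g^{\,a}-3\xi .$$

Finally, fix an odd $N\ge1+1/\xi$. Let $A$ be the Kronecker product of $A_0$ with the adjacency matrix of the complete graph of order $N$. Then $n=n_0N$ and $b=b_0(N-1)$, the diagonal is zero, and all entries are at most $b_0\le\zeta b$. The copies of $I_0$ form the set $I$. If $g$ lists the averages of $f$ over the $N$ copies of each index, then
$$f^{\top}Af\ge N^2g^{\top}A_0g-Nn_0b_0 .$$
Dividing by $nb$ gives $f^{\top}Af/(nb)\ge g^{\top}A_0g/(n_0b_0)-\xi$, which proves the second property. $\square$

The bound on the entries implies that $n\ge1/\zeta$ and $b\ge1/\zeta$.

PROOF OF THEOREM 3. Choose $\gamma\in(0,1/2)$ with $(1-\gamma)^5/(1+\gamma)\ge1-\varepsilon$. The constant $C$ will be large in terms of $\gamma$. Put
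$$K=\big(\sqrt k+\sqrt{2\ell}\big)^2,\qquad q=\lceil2\ell\rceil+2,\qquad \mu=\frac{e(1+\gamma)K}{(1-\gamma)^2\Delta}.$$
Since $1/D\le K/\Delta\le(1+\sqrt{2\ell})^2/D$, a large $C$ ensures that $1/D\le\mu\le1$. It also ensures that $q\le2\ell/(1-\gamma)$.

Apply Lemma 1 with a constant $\zeta\le\gamma/(40\Delta^2)$. For $x\in[1/D,1]$ we have $x^a\ge x^{2+1/\ell}\ge x^2/e$. In the No case, it follows that
$$f^{\top}Af\ge nb\,\frac{(1-\gamma)\bar f^{\,2}}{e}\qquad\text{for all } f\in[0,1]^n\text{ with }\bar f\ge\mu. \tag{1}$$
We construct a graph $H$ of maximum degree at most $\Delta$ and a number $n'$ such that
$$\alpha_1(H)\ge(1-\gamma)^2\sigma n'/q\ \text{ in the Yes case},\qquad \alpha_k(H)<\mu n'\ \text{ in the No case}. \tag{2}$$
The ratio of these two bounds is at least $R$. Taking $G=\bar H$ and $c=\lceil(1-\gamma)^2\sigma n'/q\rceil$ then proves the theorem.

*The randomized construction.* Let $n'=n$. Draw $M=\lceil(1-\gamma)\Delta n/2\rceil$ ordered pairs independently, choosing $(u,v)$ with probability $A_{uv}/(nb)$. Regard them as the edges of a loopless multigraph on $[n]$. Call a vertex *spoiled* if it has degree greater than $\Delta$ or lies on a repeated edge. Let $H$ be the subgraph induced by the unspoiled vertices. It is simple and has maximum degree at most $\Delta$.

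The degree of a vertex $v$ is binomial with mean $2M/n\le(1-\gamma/2)\Delta$. By Chebyshev's inequality, it exceeds $\Delta$ with probability at most $4/(\gamma^2\Delta)$. The probability that $v$ lies on a repeated edge is at most
$$\binom M2\sum_u\Big(\frac{2A_{uv}}{nb}\Big)^2\le2\zeta\Delta^2 .$$
For large $C$, each vertex is therefore spoiled with probability at most $\gamma/10$. In the Yes case, Markov's inequality shows that at least $(1-\gamma)|I|$ vertices of $I$ survive with probability at least $9/10$. They are independent in $H$, which gives the first half of (2).

In the No case, let $s=\lceil\mu n\rceil$ and fix a set $S$ of size $s$. The number $X_S$ of draws inside $S$ is binomial. By (1), its mean $\theta$ satisfies
$$\theta\ge\frac{(1-\gamma)\Delta n}{2}\cdot\frac{(1-\gamma)s^2}{e\,n^2}\ge\frac{Ks}{2}.$$
If $S$ is a co-$k$-plex of $H$, then $X_S\le ks/2$. For $0<x\le\theta$, the Chernoff bound and the inequality $\ln z\le2(\sqrt z-1)$ give
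$$\Pr[X_S\le x]\le e^{-\theta}(e\theta/x)^x\le\exp\big(-(\sqrt\theta-\sqrt x)^2\big).$$
With $x=ks/2$, this is at most $\exp(-s(\sqrt K-\sqrt k)^2/2)=D^{-s}$. The number of sets $S$ is at most $(e/\mu)^s\le((1-\gamma)^2D)^s$. Hence $H$ has a co-$k$-plex of size $s$ with probability at most $(1-\gamma)^{2s}$. This is less than $1/10$, because $s\ge1/(\zeta D)\ge40/\gamma$. The second half of (2) follows.

*The deterministic construction.* Now assume that $\Delta\le k^{4/3}/C$. We use the zig-zag product of Reingold et al. [2002]. Let $h=\lfloor\sqrt\Delta\rfloor$. For every sufficiently large even $b$, one can construct in polynomial time an $h$-regular graph $F$ on $b$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt h$ [Alon, 2021]. Choose $\zeta$ small enough that $b\ge1/\zeta$ is in this range.

The vertices of $H$ are the triples $(u,v,j)$ with $1\le j\le A_{uv}$, so their number is $n'=nb$. The $b$ triples with first coordinate $u$ form the *cloud* of $u$. On each cloud, place a copy of $F$ in which distinct triples with the same second coordinate are at distance at least three.

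Such a placement exists by the theorem of Sauer and Spencer [1978]: two graphs of order $b$ with maximum degrees $\Delta_1,\Delta_2$ can be placed edge-disjointly if $2\Delta_1\Delta_2<b$. Their proof removes common edges by transpositions and runs in polynomial time. Here the graphs are the square of $F$, with $\Delta_1\le\Delta$, and the graph joining triples with equal second coordinate, with $\Delta_2\le\zeta b$.

Let $X$ be the adjacency matrix of the union of these copies of $F$. Let $P$ be the permutation matrix of the involution $(u,v,j)\mapsto(v,u,j)$, and put $Z=XPX$. This matrix is symmetric and has row sums $h^2\le\Delta$. Its diagonal is zero, because $P$ moves every triple to another cloud. An entry larger than one would give two triples with the same second coordinate and a common neighbor in their copy of $F$. Thus $Z$ is the adjacency matrix of a simple graph, which we take as $H$.

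An edge of $H$ joins the clouds of $u$ and $v$ only if $A_{uv}>0$. In the Yes case, the union of the clouds of $I$ is therefore independent, as (2) requires.

In the No case, let $S$ be a set with $|S|\ge\mu n'$, and let $f(u)$ be the fraction of the cloud of $u$ that lies in $S$. Let $J$ be the matrix that averages over each cloud. From $\|X-hJ\|\le3\sqrt h$ we get $\|Z-h^2JPJ\|\le6h^{3/2}$. Also, $\mathbf 1_S^{\top}JPJ\,\mathbf 1_S=f^{\top}Af$ and $|S|=\bar f\,nb$. For large $C$ we have $h^2\ge(1-\gamma)\Delta$ and $6\Delta^{3/4}\le\gamma k$. By (1), the average degree of $H[S]$ is at least
$$\frac{h^2(1-\gamma)\mu}{e}-6h^{3/2}\ge(1+\gamma)K-\gamma k\ge k .$$
So $S$ is not a co-$k$-plex, and (2) holds. $\square$

## 4 Mathematical Programming Approaches

This section gives algorithms that show how close Theorem 3 is to optimal. As is customary, we treat the solution of semidefinite programs and Gaussian sampling as exact.

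### 4.1 Semidefinite Programming Formulation

Let $H=(V,E)$ be the complement of $G\in\mathcal G_\Delta$. Introduce a unit vector $v_0$ and a vector $v_i$ for each $i\in V$. Write $p_i=\langle v_0,v_i\rangle$ and $y_{ij}=\langle v_i,v_j\rangle$. The relaxation is
$$\max\ \sum_{i\in V}p_i \tag{3}$$
subject to:
$$\|v_i\|^2=p_i,\qquad\sum_{j\in N(i)}y_{ij}\le(k-1)p_i\qquad\forall i\in V, \tag{4}$$
$$y_{ij}\ge0\qquad\forall ij\in E. \tag{5}$$
For a co-$k$-plex $S$, setting $v_i=v_0$ on $S$ and $v_i=0$ elsewhere is feasible. Hence the optimum is at least $\omega_k(G)$. Every feasible solution has $0\le p_i\le1$, and it stays feasible on every induced subgraph.

### 4.2 Rounding

The rounding first samples a set that spans few edges and then extracts a co-$k$-plex from it. For $t\ge1$, let $\nu=\nu(t)$ be the probability that a standard Gaussian exceeds $t$. Recall that $\nu=\Theta(e^{-t^2/2}/t)$.

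**Lemma 2** *If $X,Y$ are jointly Gaussian, standard, and have correlation $-\rho\in[-1,0]$, then $\Pr[X>t,\,Y>t]\le\nu^2e^{-\rho t^2}$ for all $t\ge1$.*

PROOF. The case $\rho=1$ is trivial. Otherwise, for $x,y\ge t$, the logarithm of the ratio of the joint density to the product density is
$$-\frac12\ln(1-\rho^2)-\frac{\rho^2(x^2+y^2)+2\rho xy}{2(1-\rho^2)}\le\frac{\rho^2}{2(1-\rho^2)}-\rho t^2-\frac{\rho^2t^2}{1-\rho}\le-\rho t^2 .$$
Integrating over $x,y>t$ proves the claim. $\square$

**Lemma 3** *Given a feasible solution of (3)–(5) of value $\Pi$, and numbers $t\ge1$ and $\delta\in(0,1)$, one can sample in polynomial time a set $T\subseteq V$ with*
$$\mathbb E|T|=\nu\Pi,\qquad\mathbb E\,[2|E(T)|]\le d\,\nu\Pi,\qquad\text{where } d=\frac{\nu\Delta}{(1-\delta)e\,t^2}+\frac k\delta .$$

PROOF. Discard the vertices with $p_i=0$. Take orthonormal vectors $o_i$ that are orthogonal to the solution, and put
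$$z_i=\frac{v_i-p_iv_0}{\sqrt{p_i}}+\sqrt{p_i}\,o_i .$$
These are unit vectors, and $\langle z_i,z_j\rangle=(y_{ij}-p_ip_j)/\sqrt{p_ip_j}$ for $i\ne j$. Draw a standard Gaussian vector $g$. Put each vertex $i$ with $\langle g,z_i\rangle>t$ into $T$ with probability $p_i$, independently. Then $\mathbb E|T|=\nu\Pi$.

Consider an edge $ij$, and write $s=\sqrt{p_ip_j}$. If $y_{ij}\le\delta s^2$, then $\langle z_i,z_j\rangle\le-(1-\delta)s$. By Lemma 2 and the inequality $xe^{-x}\le1/e$,
$$\Pr[i,j\in T]\le\nu^2s^2e^{-(1-\delta)st^2}\le\frac{\nu^2s}{(1-\delta)e\,t^2}\le\frac{\nu^2(p_i+p_j)}{2(1-\delta)e\,t^2}.$$
These edges contribute at most $\nu^2\Delta\Pi/(2(1-\delta)e\,t^2)$ to $\mathbb E|E(T)|$.

If $y_{ij}>\delta s^2$, then $\Pr[i,j\in T]\le\nu s^2\le\nu y_{ij}/\delta$. By (4) and (5), these edges contribute at most $\nu k\Pi/(2\delta)$. $\square$

The next lemma is a weaker form of a bound of Caro and Hansberg [2013]. We include a short proof.

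**Lemma 4** *In any nonempty set $T$, one can find in polynomial time a co-$k$-plex of size at least $k|T|^2/(2|E(T)|+2k|T|)$.*

PROOF. A graph of maximum degree $d'$ can be partitioned into $\lfloor d'/k\rfloor+1$ co-$k$-plexes [Lovász, 1966]. Indeed, a vertex with $k$ or more neighbors in its own class can be moved to a class where it has fewer than $k$. Each such move reduces the number of edges inside classes.

Delete vertices of maximum degree from $H[T]$ one at a time, and let $d_j$ be the maximum degree when $j$ vertices remain. Partition each intermediate graph as above, and let $s$ be the size of the largest class found. Then $s\ge j/(d_j/k+1)$, that is, $d_j\ge k(j/s-1)$. Summing over $j$ gives
$$|E(T)|=\sum_{j=1}^{|T|} d_j\ge\frac{k|T|^2}{2s}-k|T| ,$$
which is the claim. $\square$

**Theorem 4** *There is a randomized polynomial-time algorithm that, given $k$, $\Delta$ and $G\in\mathcal G_\Delta$ with $D$ larger than an absolute constant, returns a $k$-plex of expected size at least $\omega_k(G)/R'$, where*
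$$R'=\Big(1+O\Big(\frac{\ln\ell}{\ell}\Big)\Big)\frac{D}{2e\,\ell}.$$

PROOF. Solve (3)–(5), sample $T$ by Lemma 3, and apply Lemma 4. By the Cauchy–Schwarz inequality, the expected size of the output is at least
$$\frac{k\,(\mathbb E|T|)^2}{\mathbb E\,[2|E(T)|+2k|T|]}\ge\frac{k\nu\Pi}{d+2k}.$$
Since $\Pi\ge\omega_k(G)$, the ratio is at most
$$\frac{d+2k}{k\nu}=\frac{D}{(1-\delta)e\,t^2}+\frac{2+1/\delta}{\nu}.$$
Choose $\delta=1/\ell$ and $t^2=2\ell-8\ln\ell$. The first term then has the stated form. Moreover $\nu=\Theta(\ell^{7/2}/D)$, so the second term is $O(D/\ell^{5/2})$. $\square$

The output never has more than $\omega_k(G)$ vertices. So, for any $\gamma\in(0,1)$, the best of $O(R'/\gamma)$ runs has size at least $(1-\gamma)\omega_k(G)/R'$ with probability at least $2/3$. Combining this with Theorem 3 gives the threshold.

**Corollary 1** *For every $\varepsilon\in(0,1)$ there is a $C$ such that the following hold for the maximum $k$-plex problem on $\mathcal G_\Delta$, for all fixed $k$ and $\Delta$ with $Ck\le\Delta\le k\,e^{k/C}$.*

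1. *It can be approximated within $(1+\varepsilon)D/(2e\ell)$ in randomized polynomial time.*
2. *Assuming the Unique Games Conjecture, it cannot be approximated within $(1-\varepsilon)D/(2e\ell)$ in randomized polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If $\Delta\le k^{4/3}/C$, approximation within this factor is NP-hard under deterministic reductions.*
3. *Without the conjecture, part 2 holds with the factor $(1-\varepsilon)D/(4e\ell)$.*

PROOF. Part 1 follows from Theorem 4. In the stated range $\ell\le k/C$, so $(\sqrt k+\sqrt{2\ell})^2\le(1+\sqrt{2/C})^2k$. Parts 2 and 3 follow from Theorem 1 and from Theorem 3, applied with $\varepsilon/2$. $\square$

### 4.3 Small Values of $k$

For $k\ge\ell$, Theorems 3 and 4 agree up to an absolute constant. For $k\le\ell$, Theorem 3 gives $\Omega(\Delta/\ell^2)$ hardness, with a constant independent of $k$. We show that this is nearly optimal by combining Lemma 3 with the method of Bansal et al. [2015].

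We use Johansson's coloring algorithm, as presented in Theorem 6.1 of that paper. Suppose that a graph on $n$ vertices has maximum degree at most $d'$, and that all its neighborhoods are $r$-colorable, with $r\ge2$. The algorithm colors it properly with $O(d'\ln r/\ln d')$ colors in expected time $2^{O(d')}n^{O(1)}$.

**Theorem 5** *For $k\le\ell$ and $D$ larger than an absolute constant, the maximum $k$-plex problem on $n$-vertex graphs in $\mathcal G_\Delta$ can be approximated within $O(\Delta\ln\ell/\ell^2)$ in expectation, in expected time $2^{O(\Delta)}n^{O(1)}$.*

PROOF. Add to (3)–(5) the requirement that, for each $i$, the vector $(p_j)_{j\in N(i)}$ be a convex combination of incidence vectors of co-$k$-plexes contained in $N(i)$. This adds at most $2^\Delta n$ variables, and the program remains a relaxation. Let $\Pi$ be its optimum and $V'=\{i:p_i\ge\ell^{-2}\}$.

If $V'$ carries less than half of the objective value, then $\Pi\le2n/\ell^2$. A greedy independent set of $H$ has size at least $n/(\Delta+1)$, which suffices.

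Otherwise, restrict the solution to $V'$. Fix $i$, and draw $\lceil\ell^2\ln\Delta\rceil+1$ co-$k$-plexes independently from its convex combination. Each vertex of $N(i)\cap V'$ is missed with probability less than $1/\Delta$, so some outcome covers them all. A co-$k$-plex is $k$-colorable, and $\ln\Delta\le2\ell$. Hence all neighborhoods in $H[V']$ are $r$-colorable with $r=O(\ell^4)$.

Apply Lemma 3 to $H[V']$ with $t^2=\ell$ and $\delta=1/2$. Then $\nu=\Theta((D\ell)^{-1/2})$, so $d=\Theta(\nu\Delta/\ell)$ and $\ln d=\Theta(\ell)$. Delete the vertices of degree greater than $2d$ in $H[T]$. In expectation, at least $\nu\Pi/4$ vertices remain. Color them by Johansson's algorithm. The largest color class is a clique of $G$, and its expected size is
$$\Omega\Big(\frac{\nu\Pi\ln d}{d\ln r}\Big)=\Omega\Big(\frac{\Pi\,\ell^2}{\Delta\ln\ell}\Big).\qquad\square$$

## 5 Conclusion and Future Work

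For every fixed $k$ and all sufficiently large $\Delta/k$, the maximum $k$-plex problem on $\mathcal G_\Delta$ is NP-hard, under randomized reductions, to approximate within $\Omega(\Delta/((k+\ell)\ell))$. The hard Yes instances even contain a clique of the target size. The order of the bound is optimal for $k\ge\ell$. Under the Unique Games Conjecture, the threshold is $(1+o(1))\Delta/(2ek\ell)$ when $\ell\to\infty$ and $\ell=o(k)$.

Three cases are not settled here. For $k<\ell$, our bounds differ by a factor $O(\log\ell)$. For bounded $\Delta/k$, they do not identify the threshold. Finally, the reduction is deterministic only for $\Delta\le k^{4/3}/C$, and it would be useful to derandomize it over the whole range of Corollary 1.
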